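# Low-Rank Iterates of the Dual Proximal Point Algorithm for Incoherent Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal point algorithms for nuclear norm minimization are practical only while their iterates have low rank, and implementations enforce this by truncation. We ask whether the untruncated iterates ever exceed the rank of the matrix being recovered. Let $M$ be an $n_1\times n_2$ matrix of rank $r$ and coherence $\mu$, let $n=n_1+n_2$, and observe each entry independently with probability $p\ge C\mu^2r^5(\log n)^3/n$. The data may be exact, or may carry Gaussian noise handled by a second order cone constraint whose radius is at least twice the norm of the noise. We prove that, with high probability, every outer iterate of the dual proximal point algorithm started at zero has rank at most $r$. This holds simultaneously for all positive proximal parameters and all singular values of $M$. For bounded condition number, $r^5$ can be replaced by $r^3$. The rank bound survives inexact solution of the sub-problems within fixed tolerances, and it fails for the primal and primal-dual algorithms. The proof constructs a Euclidean norm in which entrywise sampling satisfies a deterministic substitute for the restricted isometry property.

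**Key words.** Nuclear norm minimization, proximal point method, method of multipliers, matrix completion, low-rank iterates.

**AMS subject classification.** 15A83, 60B20, 65K05, 90C25.

## 1 Introduction

For a real matrix $X$, let $\|X\|$, $\|X\|_2$ and $\|X\|_*$ denote the Frobenius, operator and nuclear norms. Let $\|X\|_{2,\infty}$ be the largest Euclidean norm of a row, and $\sigma_j(X)$ the $j$-th largest singular value. We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $\circ$ for the entrywise product, and $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. The letter $C$ denotes absolute constants.

Fix subspaces $\mathcal U\subseteq\Re^{n_1}$ and $\mathcal V\subseteq\Re^{n_2}$ of dimension $r\ge1$, and put $n=n_1+n_2$. Let $P$ be the orthogonal projector of $\Re^n$ onto $\mathcal U\times\mathcal V$, and define the coherence $\mu:=(n/r)\max_iP_{ii}$. The unknown matrix $M$ has column space in $\mathcal U$ and row space in $\mathcal V$.

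Each position belongs to the sample $\Omega$ independently with probability $p$, and $\mathcal A(X):=X_\Omega\in\Re^m$. We observe $b=\mathcal A(M+\omega\Xi)$, where $\omega\ge0$ and $\Xi$ is a standard Gaussian matrix independent of $\Omega$. The problem to be solved is

$$\min\big\{\|X\|_*\ :\ \|b-\mathcal A(X)\|\le\delta\big\}.\tag{1}$$

Liu, Sun and Toh [13] developed primal, dual and primal-dual proximal point algorithms (PPAs) for (1). Their dual PPA uses multipliers $y=(y_0;\bar y)\in\Re\times\Re^m$. Starting from $y^0=0$, with parameters $\lambda_k>0$, it computes for $k\ge1$

$$\begin{aligned}X^k&\in\arg\min_X\Big\{\psi_k(X):=\|X\|_*+\frac1{2\lambda_k}\big\|\Pi_{\mathcal C}[y^{k-1}+\lambda_k(-\delta;b-\mathcal A(X))]\big\|^2\Big\},\\ y^k&=\Pi_{\mathcal C}[y^{k-1}+\lambda_k(-\delta;b-\mathcal A(X^k))].\end{aligned}\tag{2}$$

In the *cone form*, $\mathcal C=\{y:\|\bar y\|\le y_0\}$. In the *equality form*, $\delta=0$ and $\mathcal C=\{0\}\times\Re^m$. With constant $\lambda_k$, the equality form is the Bregman iteration of [14].

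The experiments in [13] reach matrices of order $10^5$. They rely on partial singular value decompositions and on a truncation device from [18], which the convergence theory does not cover. This suggests a question: *which of the three algorithms keeps its iterates at rank at most $r$ without truncation, and for which parameters?*

Several earlier results come close to this question. Low-rank iterates were observed empirically for singular value thresholding in [3]. Ding, Lu and Yang [7] proved that augmented Lagrangian sub-problems of a semidefinite program have low-rank solutions when the multiplier is near a strictly complementary dual solution. Garber and Kaplan [8] obtained local results of a similar kind for the extragradient method. These results do not control the path from zero to that neighborhood. For sparse vectors, Osher et al. [16] controlled the support along the Bregman path. Their argument uses a fixed coordinate subspace, whereas singular subspaces move at every step.

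More is known about nuclear norm regularized least squares, which is the first step of (2) in the equality form. McRae [15] bounded the rank of its solution by $1.1r$ under the restricted isometry property (RIP), and asked for results under weaker assumptions. Entrywise sampling does not have the RIP. For noisy matrix completion, Chen et al. [6] showed that the solution is very close to a rank-$r$ matrix. They use a parameter tuned to the noise and a sample of order $\kappa^4\mu^2r^2n\log^3n$, where $\kappa$ is the ratio of the extreme positive singular values of $M$.

To state our answer, say that $M$ has *at most $\ell$ scales* if its positive singular values lie in at most $\ell$ of the intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$. The number of scales never exceeds $\min\{r,2+\log_2\kappa\}$. We assume

$$np\ge C\mu^2r^3\ell^2\log^3n\qquad\text{and}\qquad\delta\ge2\omega\|\mathcal A(\Xi)\|.\tag{3}$$

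The paper makes three contributions.

First, under (3) and with high probability, every iterate of (2) is incoherent and has rank at most $\operatorname{rank}(M)$ (Theorem 3.1). A single event covers all such $M$, all admissible $\omega$ and $\delta$, and all sequences $\{\lambda_k\}$. The parameters may therefore depend on the data, as they do in [13]. With $\ell=r$ there is no restriction on $\kappa$.

Second, we construct a matrix $D$, depending on the sample, such that the sampling error is small on *all* matrices in norms weighted by $D$ (Theorem 2.1). After this construction the analysis is deterministic, which is the source of the uniformity.

Third, we show that the rank bound is special to the dual form (Proposition 3.3), and that it persists under inexact minimization (Theorem 4.1).

Condition (3) is within logarithmic factors of optimal when $\mu$ and $r$ are bounded. We do not claim that its dependence on $r$ is sharp: exact recovery alone needs only $O(\mu rn\log n)$ entries [11, 19].

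Section 2 constructs the weighted norms. Section 3 studies the three algorithms, Section 4 treats inexact sub-problems, and Section 5 concludes.

## 2 A Euclidean norm adapted to the sample

The *dilation* of $Z\in\Re^{n_1\times n_2}$ is
$$\mathbf Z=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}\in\mathcal S^n,$$
and bold letters always denote dilations. Let $\chi_{ij}$ be the indicator of $(i,j)\in\Omega$. Let $H$ and $G$ be the dilations of the matrices $(\chi_{ij}/p-1)$ and $(\chi_{ij}\Xi_{ij}/p)$. Put

$$\nu^2=\mu r/n,\quad K=\lceil\log_2n\rceil,\quad h=2^9K\sqrt{n/p},\quad H_1=H/h,\quad H_2=G/h.$$

Note that $n^{-1/2}\le\nu\le1$. Throughout this section we assume $np\ge C\log^3n$.

We begin with a moment count of the kind used for matrix completion in [5]. Expansions indexed by trees are also familiar from message passing algorithms [2].

**Lemma 2.1.** *Let $\gamma=4\sqrt{\log n}$, and replace each $\Xi_{ij}$ by zero when $|\Xi_{ij}|>\gamma$. Consider a rooted tree with $N$ edges, $2\le N\le4K^2$, in which each edge $ab$ has a color $c(ab)\in\{1,2\}$. Then, for each $i$,*

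$$\sum_\varphi\Big|\mathbb E\prod_{ab}(H_{c(ab)})_{\varphi(a)\varphi(b)}\Big|\le2^{-7N},$$

*where $\varphi$ runs over the maps from the vertices to $\{1,\dots,n\}$ that send the root to $i$.*

**Proof.** The entries of $pH$ and $pG$ are centered, are bounded by $\gamma$, and have second moments at most $p$. Entries at different unordered pairs are independent. Hence a term vanishes unless every pair that occurs in it occurs at least twice.

Suppose that $e$ pairs and $v+1$ indices occur in a nonzero term. Connectedness gives $v\le e\le N/2$. By the Cauchy–Schwarz inequality, the term is at most

$$p^e\gamma^{N-2e}(ph)^{-N}\le p^v\gamma^{N-2v}(ph)^{-N}.$$

Order the vertices with the root first. There are at most $2^N$ choices for the set of non-root vertices at which a new index appears. For a set of size $v$, there are at most $n^vN^{N-v}$ maps. Since $np\ge N\gamma^2$, the sum is at most

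$$2^N\max_{v\le N/2}(np)^vN^{N-v}\gamma^{N-2v}(ph)^{-N}\le\Big(\frac{2\sqrt{npN}}{ph}\Big)^N\le2^{-7N}.\qquad\square$$

For matrices $F,F'$ with $n$ rows, let $F\odot F'$ be the matrix whose $i$-th row is the Kronecker product of their $i$-th rows. Then $(F\odot F')(F\odot F')^T=FF^T\circ F'F'^T$. Schur's bound for entrywise products [12, Section 5.3] gives

$$\|F\odot F'\|_2\le\min\big\{\|F\|_{2,\infty}\|F'\|_2,\ \|F\|_2\|F'\|_{2,\infty}\big\}.\tag{4}$$

Define formal expressions $\tau$, and associated matrices $F_\tau$, recursively by

$$F_\bullet=\frac{(P+\nu^2I)^{1/2}}{\sqrt2\,\nu},\qquad F_{[\tau_1,\tau_2,\tau_3]}=F_{\tau_1}\odot\big(H_1(F_{\tau_2}\odot F_{\tau_3})\big),\qquad F_{[\tau_1]}=H_2F_{\tau_1}.$$

The size $|\tau|$ is the number of pairs of brackets in $\tau$. In prefix notation, an expression of size $k$ is determined by at most $3k$ symbols from an alphabet of three. So there are at most $27^k$ expressions of size $k$.

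Lemma 2.1 reaches only expressions of logarithmic size. The next proposition shows that these control all the others.

**Proposition 2.1.** *With probability at least $1-n^{-4}$, one has $\|H_1\|_2,\|H_2\|_2\le1/2$, and*

$$\|F_\tau\|_{2,\infty}\le1,\qquad\|F_\tau\|_2\le1/\nu\qquad\text{for every }\tau.$$

**Proof.** The truncation in Lemma 2.1 changes $\Xi$ with probability at most $n^{-6}$, so we may perform it. Call $\tau$ *small* if $|\tau|<K$, and *large* otherwise.

Let $\tau_2,\tau_3$ be small. Let $x$ be the $i$-th row of $H_1(F_{\tau_2}\odot F_{\tau_3})$ or of $H_2F_{\tau_2}$, and let $k<2K$ be the number of random matrix factors involved. The operation $\odot$ glues rooted trees at their roots, and multiplication by $H_c$ attaches a new root by an edge of color $c$. By induction,

$$x=\sum_\varphi w_\varphi\prod_{ab}(H_{c(ab)})_{\varphi(a)\varphi(b)}$$

for a tree with $k$ edges. Each $w_\varphi$ is a Kronecker product of rows of $F_\bullet$, so it is deterministic and has norm at most $1$.

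Expanding $\langle x,x\rangle^K$ glues $2K$ copies of this tree. Lemma 2.1 gives $\mathbb E\|x\|^{2K}\le2^{-14Kk}$, and hence $\Pr(\|x\|>2^{-k})\le n^{-12k}$. Applied to a path, the lemma also gives $\mathbb E\operatorname{Tr}H_c^{2K}\le n2^{-14K}$. By a union bound, with the stated probability we have $\|H_1\|_2,\|H_2\|_2\le1/2$ and, for all small $\tau_2,\tau_3$,

$$\|H_1(F_{\tau_2}\odot F_{\tau_3})\|_{2,\infty}\le2^{-|\tau_2|-|\tau_3|-1},\qquad\|H_2F_{\tau_2}\|_{2,\infty}\le2^{-|\tau_2|-1}.\tag{5}$$

The rest of the proof is deterministic. If $\tau=\bullet$, or if all arguments of $\tau$ are small, then (4), (5) and induction give

$$\|F_\tau\|_{2,\infty}\le2^{-|\tau|},\qquad\|F_\tau\|_2\le2^{-|\tau|}/\nu.\tag{6}$$

It remains to show, by induction, that $\|F_\tau\|_2\le1$ for every large $\tau$. This also bounds the rows of $F_\tau$.

If all arguments of $\tau$ are small, use (6) and $2^{-K}\le\nu$. If $\tau=[\tau_1]$ with $\tau_1$ large, use $\|H_2\|_2\le1$. Now let $\tau=[\tau_1,\tau_2,\tau_3]$. If $\tau_2$ or $\tau_3$ is large, then $\|F_{\tau_2}\odot F_{\tau_3}\|_2\le1$ by (4), and a second application of (4) gives the claim. If only $\tau_1$ is large, then (4) and (5) give $\|F_\tau\|_2\le\|F_{\tau_1}\|_2\le1$. □

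For a positive definite $D\in\mathcal S^n$, define two norms on $n\times n$ matrices:

$$\|Z\|_D:=\|DZD^{-1}\|_2,\qquad|Z|_D:=\|DZD\|.$$

We shall use the following fact repeatedly. The Euclidean operator norm of a self-adjoint map is its spectral radius, so it is at most the operator norm induced by any other norm. In particular, $\|Z\|_2\le\|Z\|_D$ for $Z\in\mathcal S^n$.

**Theorem 2.1. (Adapted Norm)** *Let $\varepsilon=C_0\mu r\log n/\sqrt{np}$, with a suitable absolute constant $C_0$. On the event of Proposition 2.1, there is a symmetric $D\succeq I$ with $DP=P$ and $\max_i(D^{-2})_{ii}\le16\nu^2$ such that*

$$\|H\circ Z\|_D\le\varepsilon|Z|_D\quad\text{for all }Z\in\mathcal S^n,\qquad\|G\|_D\le\varepsilon/\nu^2.\tag{7}$$

**Proof.** Put $\Gamma=2\nu^2\sum_\tau54^{-|\tau|}F_\tau F_\tau^T$. Since $\sum_\tau54^{-|\tau|}\le2$, Proposition 2.1 gives

$$P+\nu^2I\preceq\Gamma\preceq4I,\qquad\Gamma_{ii}\le4\nu^2.$$

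Sorting the expressions by their outermost operation yields

$$\Gamma=P+\nu^2I+\frac1{216\nu^4}\,\Gamma\circ\big(H_1(\Gamma\circ\Gamma)H_1\big)+\frac1{54}H_2\Gamma H_2,\tag{8}$$

in which every summand is positive semidefinite.

Let $\Phi=\Gamma^{1/2}$ and $\Psi=\Phi\odot(H_1(\Phi\odot\Phi))$. By (8), $\|\Phi^{-1}\Psi\|_2\le15\nu^2$ and $\|\Phi^{-1}H_2\Phi\|_2\le8$. Write $Z=\Phi B\Phi$. Comparing entries shows that $(H_1\circ Z)\Phi x=\Psi(\operatorname{vec}B\otimes x)$ for every $x\in\Re^n$. Therefore

$$\|\Phi^{-1}(H\circ Z)\Phi\|_2\le15h\nu^2\|\Phi^{-1}Z\Phi^{-1}\|,\qquad\|\Phi^{-1}G\Phi\|_2\le8h.\tag{9}$$

Let $P^\perp=I-P$ and define $D$ by $D^{-2}=P+\frac14P^\perp\Gamma P^\perp$. Then $D\succeq I$ and $DP=P$. The inequalities

$$\Gamma\preceq2P\Gamma P+2P^\perp\Gamma P^\perp,\qquad P^\perp\Gamma P^\perp\preceq2\Gamma+2P\Gamma P$$

give $\frac18\Gamma\preceq D^{-2}\preceq4\Gamma$. This bounds the diagonal of $D^{-2}$. It also shows that replacing $\Phi^{-1}$ by $D$ in (9) costs only absolute factors. Since $h\nu^2=2^9K\mu r/\sqrt{np}$, we obtain (7). □

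The next lemma derives an unweighted isometry estimate from (7).

**Lemma 2.2.** *Let $\Pi$ be an orthogonal projector of rank at most $2r$ with $\|D\Pi\|_2\le2$. If $Z\in\mathcal S^n$ satisfies $P^\perp ZP^\perp=P^\perp\Pi ZP^\perp$, then*

$$|\langle Z,H\circ Z\rangle|\le36\sqrt r\,\varepsilon\|Z\|^2.$$

**Proof.** Let $F=[P,\ P^\perp\Pi]$ and $\mathcal L(B)=FB^T+BF^T$. Then $\|DF\|_2^2\le5$ and $\|DF\|^2\le10r$. The self-adjoint map $B\mapsto2(H\circ\mathcal L(B))F$ has quadratic form $\langle\mathcal L(B),H\circ\mathcal L(B)\rangle$. By (7), its operator norm with respect to the norm $\|DB\|$ is at most

$$4\varepsilon\|DF\|_2\|DF\|\le4\sqrt{50r}\,\varepsilon.$$

The same bound therefore holds with respect to $\|B\|$. Finally, $Z=\mathcal L(B)$ for $B=\frac12[(I+P^\perp)Z,\ P^\perp Z]$, and $\|B\|^2\le\frac54\|Z\|^2$. □

## 3 The rank of the iterates

Assume (3), and let $M$ have at most $\ell$ scales, where $1\le\ell\le r$. We work on the event that Proposition 2.1 holds and $\|\mathcal A(\Xi)\|^2\ge pn_1n_2/4$. The latter inequality fails with probability at most $n^{-4}$, by Chernoff's bound for the number of $(i,j)\in\Omega$ with $|\Xi_{ij}|\ge1$. The event does not depend on $M$, $\omega$, $\delta$ or $\{\lambda_k\}$.

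In Subsections 3.1 and 3.2 we replace

$$(\mathcal A,b,\delta,\lambda_k,y^k)\quad\text{by}\quad(p^{-1/2}\mathcal A,\ p^{-1/2}b,\ p^{-1/2}\delta,\ p\lambda_k,\ p^{1/2}y^k).$$

This preserves (2), and changes neither $X^k$ nor $Y^k:=\mathcal A^*(\bar y^k)$. The dilation of $\mathcal A^*\mathcal A(Z)-Z$ is now $H\circ\mathbf Z$, and $\|\mathcal A\|_2^2\le n$.

Write $b=\mathcal A(M)+\xi$, so that $\mathcal A^*(\xi)$ has dilation $\omega G$. Taking traces of the two blocks of $P$ gives $n_1,n_2\ge n/\mu$. Hence $\delta\ge\omega\sqrt{n_1n_2}\ge\omega/\nu^2$, and (3) and (7) give

$$\|\xi\|\le\delta/2,\qquad\omega\|G\|_D\le\varepsilon\delta,\qquad\varepsilon\sqrt r\le1/72.\tag{10}$$

In the cone form, the projection of $x=(x_0;\bar x)$ is $(y_0;\rho\bar x)$, where

$$\rho=\begin{cases}0&\text{if }\|\bar x\|\le-x_0,\\ \frac12(1+x_0/\|\bar x\|)&\text{if }|x_0|<\|\bar x\|,\\ 1&\text{otherwise.}\end{cases}$$

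In these three cases $y_0$ equals $0$, $\rho\|\bar x\|$ and $x_0$, respectively. Thus $\rho$ is continuous on $x\ne0$, and always

$$\rho x_0=(2\rho-1)y_0.\tag{11}$$

Let $\rho_k$ be the factor that occurs in step $k$. In the equality form, let $\rho_k=1$. Put

$$t_k=\rho_k\lambda_k,\qquad s_k=\lambda_1+\dots+\lambda_k,\qquad\Delta^k=M-X^k.$$

Then (2) implies

$$Y^k\in\partial\|X^k\|_*,\qquad\mathbf Y^k=\rho_k\mathbf Y^{k-1}+t_k\boldsymbol\Delta^k+E_k,\qquad E_k:=t_k(H\circ\boldsymbol\Delta^k+\omega G).\tag{12}$$

For a sequence $a_1,a_2,\dots$ of scalars, vectors or matrices, define its discounted sums by

$$[a]_0=0,\qquad[a]_k=\rho_k[a]_{k-1}+a_k.$$

If $x_0=0$ and $x_k\le\rho_kx_{k-1}+a_k$ for all $k$, then $x_k\le[a]_k$. Also $[1-\rho]_k\le1$.

### 3.1 The length of the multiplier path

Call $u\in\Re^m$ a *certificate* of $M'$ if $\mathcal A^*(u)\in\partial\|M'\|_*$. The following lemma combines the least squares certificate of [4] with an error bound of a standard type (cf. [20]).

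**Lemma 3.1.** *Let $M'\ne0$ have column space in $\mathcal U$, row space in $\mathcal V$, and smallest positive singular value $\sigma'$. Then $M'$ has a certificate of norm at most $\sqrt{2r}$. Moreover, if $\|\mathcal A^*(u)\|_2\le1$ and $\|u\|\le12\sqrt r$, then some certificate $u'$ satisfies*

$$\|u'-u\|\le C\sqrt{nrg/\sigma'},\qquad g:=\|M'\|_*-\langle M',\mathcal A^*(u)\rangle.$$

**Proof.** Let $M'=U\Sigma V^T$ be a compact singular value decomposition. Let $T$ be the space of matrices $UB^T+B'V^T$. A vector $u$ is a certificate if and only if $\Pi_T\mathcal A^*(u)=UV^T$ and $\|\Pi_{T^\perp}\mathcal A^*(u)\|_2\le1$.

Let $\mathcal B=\Pi_T\mathcal A^*\mathcal A$, acting on $T$. Lemma 2.2 with $\Pi=0$ gives $\mathcal B\succeq\frac12I$. So for each $Z\in T$, the vector $w=\mathcal A\mathcal B^{-1}Z$ satisfies $\Pi_T\mathcal A^*(w)=Z$ and $\|w\|\le\sqrt2\|Z\|$.

Put $P'=\operatorname{diag}(UU^T,VV^T)$, so that $DP'=P'$. The dilation of $\Pi_TW$ is $P'\mathbf W+(I-P')\mathbf WP'$, whose $|\cdot|_D$-norm is at most $2\sqrt{2r}\|\mathbf W\|_D$. By (7) and (10), $\mathcal B-I$ has operator norm at most $1/2$ with respect to $Z\mapsto|\mathbf Z|_D$. Thus $Z_0=\mathcal B^{-1}(UV^T)$ satisfies $|\mathbf Z_0|_D\le2\sqrt{2r}$. The vector $\hat u=\mathcal A(Z_0)$ has norm at most $\sqrt{2r}$, and

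$$\|\Pi_{T^\perp}\mathcal A^*(\hat u)\|_2\le\|H\circ\mathbf Z_0\|_2\le1/2.$$

So $\hat u$ is a certificate.

Now let $Y=\mathcal A^*(u)$ and $Z=UV^T-\Pi_TY$. Since $\|Y\|_2\le1$,

$$\|Z\|^2\le\|YV-U\|^2+\|Y^TU-V\|^2\le4\operatorname{Tr}(I-U^TYV)\le4g/\sigma'.$$

Take $w$ as above for this $Z$, and put $\zeta=\sqrt n\|w\|\ge\|\mathcal A^*(w)\|_2$. Then $u'=(u+w+2\zeta\hat u)/(1+2\zeta)$ is a certificate, and $\|u'-u\|\le\|w\|+2\zeta(\|u\|+\|\hat u\|)$. □

The next proposition bounds the cumulative residual in terms of the number of scales, however far apart they are. A related square-root dependence is known for gradient flow on quadratics [10].

**Proposition 3.1.** *There is an absolute constant $C_1\ge1$ such that, with $\Lambda=C_1\sqrt{r\ell\log n}$, every run of (2) satisfies*

$$\delta[t]_k\le\Lambda,\qquad\big[t\|\mathcal A(\Delta)\|\big]_k\le\Lambda,\qquad\|\mathcal A(\Delta^k)\|\le2\delta+12\sqrt r/s_k.$$

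**Proof.** The multipliers are the proximal point iterates [13, 17] for minimizing

$$\phi(y)=\|M\|_*+\delta y_0-\langle b,\bar y\rangle\quad\text{over}\quad\mathcal F=\{y\in\mathcal C:\|\mathcal A^*(\bar y)\|_2\le1\}.$$

Put $v_k=\|y^k-y^{k-1}\|/\lambda_k$. By Güler [9, Lemmas 2.1 and 2.2], $v_k$ is nonincreasing, and for $0\le j<k$ and $z\in\mathcal F$,

$$(s_k-s_j)^2v_k^2+\|y^k-z\|^2+2(s_k-s_j)\big(\phi(y^k)-\phi(z)\big)\le\|y^j-z\|^2.\tag{13}$$

On $\mathcal F$, (10) gives

$$\phi(y)\ge\|M\|_*-\langle M,\mathcal A^*(\bar y)\rangle+\delta y_0/2.\tag{14}$$

The certificate $\hat u$ of $M$ gives a point of $\mathcal F$ at which $\phi\le\frac32\delta\sqrt{2r}$, namely $(\|\hat u\|;\hat u)$ or $(0;\hat u)$. If $\delta=0$, this point is optimal. If $\delta>0$, (14) bounds the corresponding level set. In both cases $\phi$ has a minimizer $y^*$ with $\|y^*\|\le R:=6\sqrt r$ and $\phi(y^*)\le R\delta$. Taking $z=y^*$ in (13), we get

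$$\|y^k\|\le2R,\qquad s_kv_k\le R,\qquad\phi(y^k)\le R\delta+R^2/(2s_k).\tag{15}$$

The vector $(y^k-y^{k-1})/\lambda_k-(-\delta;b-\mathcal A(X^k))$ lies in the dual cone of $\mathcal C$. Hence $\|b-\mathcal A(X^k)\|\le\delta+\sqrt2v_k$, and

$$\|\mathcal A(\Delta^k)\|\le2\delta+2v_k.\tag{16}$$

Together with (15), this proves the third assertion.

In the cone form, (11) shows that $q_k=\delta[t]_k+y_0^k$ satisfies $q_k=\rho_kq_{k-1}+2(1-\rho_k)y_0^k$. Thus $\delta[t]_k\le4R$, which is also trivially true in the equality form. This proves the first assertion. By (16), the second will follow from

$$\sum_{k:\,v_k>\delta}\lambda_kv_k\le C\sqrt{r\ell\log n}.\tag{17}$$

Let $k_0=0$ and $k_1=1$. For $i\ge1$, let $k_{i+1}$ be the first index $k$ with $s_k\ge2s_{k_i}$, as long as one exists. Write $a_i=s_{k_i}$. The steps from $k_i$ up to, but excluding, $k_{i+1}$ have total length at most $2a_iv_{k_i}$. So it suffices to bound $\sum a_iv_{k_i}$ over the indices $i\ge1$ with $v_{k_i}>\delta$. These indices satisfy $a_i\delta\le R$ by (15).

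Since $a_i-a_{i-1}\ge a_i/2$, summing (13) with $z=y^*$ gives $\sum_ia_i^2v_{k_i}^2\le4R^2$. Call $i$ *critical* if $[a_{i-1},a_i]$ meets $[n^{-2}/\sigma,\ n^5/\sigma]$ for some positive singular value $\sigma$ of $M$. There are at most $C\ell\log n$ critical indices. By the Cauchy–Schwarz inequality, they contribute at most $C\sqrt{r\ell\log n}$.

If $i$ is not critical, each positive singular value satisfies either $a_{i-1}\sigma>n^5$ or $a_i\sigma<n^{-2}$. Let $M'$ be the part of the singular value decomposition of $M$ formed by values of the first kind.

Suppose $M'\ne0$, and apply Lemma 3.1 to $u=\bar y^{k_{i-1}}$. By (14) and (15), $g\le2R^2/a_{i-1}$. In the cone form, also increase $y_0^{k_{i-1}}$ by $\|u'-u\|$. This produces $z\in\mathcal F$ such that $\bar z$ is a certificate of $M'$ and

$$\|z-y^{k_{i-1}}\|\le Cn^{3/2}(a_{i-1}\sigma')^{-1/2}.$$

If $M'=0$, take $z=y^{k_{i-1}}$. In both cases $\phi(y)-\phi(z)\ge-\pi\|y-z\|$ on $\mathcal F$, where $\pi=\delta+\|b-\mathcal A(M')\|$. Completing the square in (13) yields $a_iv_{k_i}\le2\|z-y^{k_{i-1}}\|+a_i\pi$, and hence

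$$a_iv_{k_i}\le Cn^{3/2}\sum_{\sigma:\,a_{i-1}\sigma>n^5}(a_{i-1}\sigma)^{-1/2}+\sqrt n\sum_{\sigma:\,a_i\sigma<n^{-2}}a_i\sigma+2a_i\delta.$$

For each fixed $\sigma$, the sums over $i$ are dominated by geometric series. The noncritical indices therefore contribute at most $C+4R$. This proves (17). □

### 3.2 A perturbation estimate

We now regard (12) as the iteration for a fully observed matrix, perturbed by $E_k$. Put

$$e_k=\|E_k\|_D,\qquad\eta=\frac1{24\sqrt\ell},\qquad L_k=\big[t|\boldsymbol\Delta|_D\big]_k.$$

Let $\Pi_k$ be the orthogonal projector onto the range of $\mathbf X^k$.

**Proposition 3.2.** *Suppose that $[e]_j\le\eta$ for all $j\le k$. Then the following hold for $1\le j\le k$:*

*(a) $\sigma_i(Y^j)\le s_j\sigma_i(M)+\eta$ for all $i$, and $\operatorname{rank}(X^j)\le r$;*

*(b) $\|D\Pi_j\|_2\le2$;*

*(c) $\|\Delta^j\|\le\sqrt2\|\mathcal A(\Delta^j)\|$;*

*(d) $L_j\le9\Lambda$.*

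**Proof.** Let $Q_j=((\mathbf X^j)^2)^{1/2}$. Since $Y^j\in\partial\|X^j\|_*$,

$$\mathbf X^j=Q_j\mathbf Y^j=\mathbf Y^jQ_j,\qquad\mathbf Y^jQ_j\mathbf Y^j=Q_j,$$

and $\mathbf Y^j$ maps the range of $\mathbf X^j$ isometrically onto itself. Thus (12) becomes

$$(I+t_jQ_j)\mathbf Y^j=\rho_j\mathbf Y^{j-1}+t_j\mathbf M+E_j.\tag{18}$$

*Part (a).* Since $Q_j\succeq0$, (18) gives $\|\mathbf Y^jg\|\le[t]_j\|\mathbf Mg\|+\eta\|g\|$ for every vector $g$. The bound on $\sigma_i(Y^j)$ follows from $[t]_j\le s_j$ and the min-max principle. The rank of $X^j$ is at most the number of singular values of $Y^j$ equal to $1$, which is at most $r$.

*Part (b).* We first prove

$$\|P^\perp\mathbf Y^j\|_D\le4\eta\qquad(j\le k).\tag{19}$$

For a unit vector $x$, set

$$g=DP^\perp x,\qquad f_j=E_jg,\qquad u_j=\mathbf Y^jg,\qquad w_j=[P^\perp f]_j,\qquad z_j=u_j-w_j.$$

Then $\mathbf Mg=0$. Since $E_j$ is symmetric, $\|D^{-1}f_j\|\le e_j$. Consequently $\|Pf_j\|\le e_j$ and $\|D^{-1}w_j\|\le\eta$. Put $S_j=[tQ]_j$, and define $\theta\ge0$ by

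$$\theta^2=\max\big\{\|z_j\|^2+g^TS_jg\ :\ j\le k,\ \|x\|=1\big\}.$$

By (18), $z_j+t_jQ_ju_j=\rho_jz_{j-1}+Pf_j$. Take the inner product with $2z_j$, and use

$$2z_j^TQ_ju_j\ge u_j^TQ_ju_j-w_j^TQ_jw_j,\qquad u_j^TQ_ju_j=g^TQ_jg.$$

This gives

$$\|z_j\|^2+t_jg^TQ_jg\le\rho_j\|z_{j-1}\|^2+t_jw_j^TQ_jw_j+2e_j\theta.$$

Taking discounted sums, we obtain

$$\|z_j\|^2+g^TS_jg\le[t\,w^TQw]_j+2\eta\theta.\tag{20}$$

To bound the first term on the right, let $W_j=[P^\perp ff^TP^\perp/e]_j$, with a zero summand when $e_j=0$. The Cauchy–Schwarz inequality gives $w_jw_j^T\preceq\eta W_j$. By the definition of $\theta$, we have $\|DP^\perp S_jP^\perp D\|_2\le\theta^2$. Hence $q_j:=\langle S_j,W_j\rangle\le\eta\theta^2$. Since $W_j\succeq\rho_jW_{j-1}$,

$$t_j\langle Q_j,W_j\rangle=q_j-\rho_j\langle S_{j-1},W_j\rangle\le q_j-\rho_j^2q_{j-1}\le(q_j-\rho_jq_{j-1})+(1-\rho_j)\eta\theta^2.$$

The discounted sum of the right side is at most $2\eta\theta^2$. Therefore $[t\,w^TQw]_j\le2\eta^2\theta^2$.

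Now (20) gives $\theta^2\le2\eta^2\theta^2+2\eta\theta$, so $\theta\le3\eta$. It follows that

$$\|D^{-1}\mathbf Y^jP^\perp Dx\|=\|D^{-1}u_j\|\le\|z_j\|+\|D^{-1}w_j\|\le4\eta.$$

Transposition gives (19).

Every unit vector $x$ in the range of $\mathbf X^j$ equals $\mathbf Y^jx'$ for a unit vector $x'$ in that range. By (19), $\|Dx\|\le1+4\eta\|Dx'\|$. Maximizing over $x$ proves (b).

*Part (c).* We have $\mathbf MP^\perp=0$ and $\Pi_j\mathbf X^j=\mathbf X^j$. By (a) and (b), Lemma 2.2 applies to $Z=\boldsymbol\Delta^j$ and $\Pi=\Pi_j$. With (10), it gives

$$\|\mathcal A(\Delta^j)\|^2=\|\Delta^j\|^2+\tfrac12\langle\boldsymbol\Delta^j,H\circ\boldsymbol\Delta^j\rangle\ge\tfrac12\|\Delta^j\|^2.$$

*Part (d).* Let $\beta_j=\|DP^\perp\mathbf X^j\|=\|DP^\perp Q_j\|$. Write

$$\boldsymbol\Delta^j=P\boldsymbol\Delta^jP-P\mathbf X^jP^\perp-P^\perp\mathbf X^j\Pi_j.$$

By (b),

$$|\boldsymbol\Delta^j|_D\le\|\boldsymbol\Delta^j\|+3\beta_j.\tag{21}$$

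Let $Q_*=(\mathbf M^2)^{1/2}$. Since the absolute value is $1$-Lipschitz on $\mathcal S^n$ in the Frobenius norm [1], we have $\|Q_j-Q_*\|\le\|\boldsymbol\Delta^j\|$. Decompose

$$P^\perp\mathbf X^j=P^\perp\mathbf Y^jQ_*+N_j,\qquad N_j:=P^\perp\mathbf Y^j(Q_j-Q_*).$$

Since $D(Q_j-Q_*)=P(Q_j-Q_*)+DP^\perp Q_j$, (19) gives

$$\|DN_j\|\le4\eta(\|\boldsymbol\Delta^j\|+\beta_j).\tag{22}$$

Let $P'$ be the spectral projector of $Q_*$ for one of its at most $\ell$ dyadic intervals $[\alpha,2\alpha)$. Put $A_j=DP^\perp\mathbf Y^jP'$. By (12),

$$A_j(I+t_jQ_*)=\rho_jA_{j-1}+DP^\perp E_jP'-t_jDN_jP'.$$

The left side has norm at least $(1+t_j\alpha)\|A_j\|$, while $\|A_jQ_*\|\le2\alpha\|A_j\|$. Hence

$$\big[t\|AQ_*\|\big]_j\le2\big[\|DEP'\|+t\|DNP'\|\big]_j.$$

Sum over the intervals, using the Cauchy–Schwarz inequality and $\|DE_jP\|\le\sqrt{2r}\,e_j$. Together with (22), this gives

$$[t\beta]_j\le2\sqrt{2r\ell}\,\eta+4\eta(2\sqrt\ell+1)\big([t\|\boldsymbol\Delta\|]_j+[t\beta]_j\big).$$

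The coefficient $4\eta(2\sqrt\ell+1)$ is at most $1/2$. So $[t\beta]_j\le\sqrt{2r}/6+[t\|\boldsymbol\Delta\|]_j$. By (c) and Proposition 3.1, $[t\|\boldsymbol\Delta\|]_j\le2\Lambda$. Now (21) gives $L_j\le8\Lambda+\sqrt r\le9\Lambda$. □

### 3.3 The dual form

We state the main theorem in the original scaling of Section 1.

**Theorem 3.1. (Low-Rank Iterates)** *There is an absolute constant $C$ with the following property. Let $1\le\ell\le r$ and $np\ge C\mu^2r^3\ell^2\log^3n$. With probability at least $1-n^{-3}$, the conclusions below hold simultaneously for*

- *all $M$ with column space in $\mathcal U$, row space in $\mathcal V$, and at most $\ell$ scales;*
- *all $\omega\ge0$ and $\delta\ge2\omega\|\mathcal A(\Xi)\|$, in either form of (2);*
- *all positive sequences $\{\lambda_k\}$, all choices of minimizers in (2), and all $k\ge1$.*

*Write $s_k=\lambda_1+\dots+\lambda_k$.*

*(i) For every $i$, $\sigma_i(\mathcal A^*(\bar y^k))\le ps_k\sigma_i(M)+1/24$. Consequently,*

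$$\operatorname{rank}(X^k)\le\#\big\{i:\ ps_k\sigma_i(M)\ge23/24\big\}\le\operatorname{rank}(M).$$

*(ii) The projectors onto the column and row spaces of $X^k$ have diagonal entries at most $64\mu r/n$.*

*(iii) $\displaystyle\|X^k-M\|\le\frac{3\delta}{\sqrt p}+\frac{17\sqrt r}{ps_k}$.*

**Proof.** We use the rescaled quantities. For $C$ large enough, the sampling condition gives $11\varepsilon\Lambda\le\eta$. By (7), (10) and Proposition 3.1,

$$[e]_j\le\varepsilon(L_j+\delta[t]_j)\le\varepsilon(L_j+\Lambda).\tag{23}$$

Proposition 3.2 therefore yields the following implication, for every run of the algorithm:

$$L_j\le10\Lambda\ \text{ for all }j\le k\quad\Longrightarrow\quad L_k\le9\Lambda.\tag{24}$$

We show by induction that $L_k\le9\Lambda$ for all $k$. In the cone form with $\|b\|\le\delta$, all $X^k$, $y^k$ and $\rho_k$ vanish, so $L_k=0$. In the cone form with $\|b\|>\delta$, the origin does not minimize $\phi$. Then $\phi(y^k)<\phi(0)$ for $k\ge1$, so the projection in (2) is never evaluated at the origin. Hence, in all remaining cases, $\rho_k$ depends continuously on $(\lambda_k,X^k)$.

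Fix the first $k-1$ steps. Let $\mathcal G$ be the set of pairs $(\lambda,X)$ such that $0<\lambda\le\lambda_k$ and $X$ solves the $k$-th sub-problem with parameter $\lambda$. Its fibers over $\lambda$ are nonempty and convex, and it is closed relative to $(0,\lambda_k]\times\Re^{n_1\times n_2}$.

The set $\mathcal G$ is also bounded. Indeed, $\|X\|_*=\langle\bar y^k,\mathcal A(X)\rangle$ is bounded by (15), (16) and the inequality $v_k\le\delta+\|b\|$.

It follows that $\mathcal G$ is connected. A partition into two nonempty relatively closed sets would keep each fiber in one part, and would project to such a partition of $(0,\lambda_k]$.

On $\mathcal G$, the function

$$L_k=\rho_k\big(L_{k-1}+\lambda|\mathbf M-\mathbf X|_D\big)$$

is continuous. It is below $10\Lambda$ for small $\lambda$, and by (24) it takes no value in $(9\Lambda,10\Lambda]$. So it is at most $9\Lambda$ throughout $\mathcal G$, which completes the induction.

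By (23), Proposition 3.2 now applies for every $k$. Part (a) gives (i). Part (b) gives $\Pi_k\preceq4D^{-2}$, and hence (ii). Part (c) and Proposition 3.1 give (iii). □

**Remark 3.1.** Part (i) bounds the rank by the number of singular values of $M$ above roughly $1/(ps_k)$. Conversely, Weyl's inequality shows that $\operatorname{rank}(X^k)$ is at least the number of singular values exceeding the right side of (iii).

**Remark 3.2.** Take $k=1$ in the equality form. On the event of Theorem 3.1, every minimizer of $\frac12\|\mathcal A(X-M)\|^2+\lambda^{-1}\|X\|_*$ has rank at most $\operatorname{rank}(M)$, for all $\lambda>0$ at once.

The same rank bound holds for every solution of (1). With constant $\lambda_k$, the multipliers converge to a dual solution $y^*$ [17]. The matrix $\mathcal A^*(\bar y^*)$ is a subgradient of the nuclear norm at every primal solution, and (i) passes to the limit for $i>\operatorname{rank}(M)$.

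### 3.4 The primal and primal-dual forms

Let $\delta=\omega=0$. Started at zero with parameter $\lambda$, the exact primal and primal-dual PPAs of [13] have first iterates

$$X_{\rm p}=\arg\min\Big\{\|X\|_*+\frac1{2\lambda}\|X\|^2\ :\ \mathcal A(X)=b\Big\},$$

$$X_{\rm pd}=\arg\min\Big\{\|X\|_*+\frac1{2\lambda}\|X\|^2+\frac\lambda2\|b-\mathcal A(X)\|^2\Big\}.$$

**Proposition 3.3.** *Let $n_1=n_2$ and $C(\log n)^3/n\le p\le1/2$. Let $M=\alpha J$, where $J$ is the all-ones matrix. With probability at least $1-n^{-3}$, for each $\lambda>0$ and all sufficiently large $\alpha$, both $X_{\rm p}$ and $X_{\rm pd}$ have rank at least $n/(C\log^2n)$.*

**Proof.** Let $J_\Omega=\mathcal A^*\mathcal A(J)$. After the substitution $X=\alpha X'$ and division by $\alpha^2$, both objectives are strongly convex quadratics plus $\alpha^{-1}\|X'\|_*$. Hence, as $\alpha\to\infty$,

$$X_{\rm p}/\alpha\to J_\Omega,\qquad X_{\rm pd}/\alpha\to\frac{\lambda^2}{1+\lambda^2}J_\Omega.$$

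Rank is lower semicontinuous, so it suffices to bound $\operatorname{rank}(J_\Omega)\ge\frac12\operatorname{rank}(H)-1$. With the stated probability, $\|H\|_2\le h/2$ and $m\ge pn_1n_2/2$. Since $\|H\|^2\ge m/(2p^2)$, we get $\operatorname{rank}(H)\ge\|H\|^2/\|H\|_2^2\ge n/(C\log^2n)$. □

In this example $r=1$ and $\mu=2$. By Theorem 3.1, with high probability every iterate of the dual PPA has rank at most one, for all $\alpha$ and all parameters.

## 4 Implementation issues

In practice, the sub-problem in (2) is solved approximately. Let $(\tilde X^k,\tilde y^k)$ be generated by (2) from $\tilde y^0=0$, with the exact multiplier update but an approximate minimizer. Let $\psi_k$ now refer to $\tilde y^{k-1}$. We impose

$$\psi_k(\tilde X^k)-\inf\psi_k\le\frac{\epsilon_k^2}{2\lambda_k},\qquad\sum_k\epsilon_k\le\frac13,\qquad\operatorname{dist}(0,\partial\psi_k(\tilde X^k))\le\frac13,\tag{25}$$

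where $\epsilon_k\ge0$. The first condition is criterion (56a) of [13], and it is implied by their checkable criterion (58a). The last is a fixed-tolerance version of their criterion (57).

**Theorem 4.1. (Inexact Iterates)** *On the event of Theorem 3.1, and for the same data and parameters, every run satisfying (25) has $\operatorname{rank}(\tilde X^k)\le\operatorname{rank}(M)$ for all $k$.*

**Proof.** Let $p_k$ be the exact proximal map of the dual problem with parameter $\lambda_k$. Up to an additive constant, $\psi_k(X)$ is the maximum over $y\in\mathcal C$ of

$$\|X\|_*+\langle y,(-\delta;b-\mathcal A(X))\rangle-\frac1{2\lambda_k}\|y-\tilde y^{k-1}\|^2.$$

For $X=\tilde X^k$, the maximizer is $\tilde y^k$. At $y=p_k(\tilde y^{k-1})$, the expression is at least its saddle value. Strong concavity and (25) therefore give $\|\tilde y^k-p_k(\tilde y^{k-1})\|\le\epsilon_k$, as in [17, Proposition 6]. Since each $p_k$ is nonexpansive, the exact multipliers satisfy $\|\tilde y^k-y^k\|\le1/3$.

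In the original scaling, $\|\mathcal A\|_2\le1$. By the last condition in (25), $\partial\|\tilde X^k\|_*$ contains a matrix $W$ with $\|W-\mathcal A^*(\bar y^k)\|\le2/3$. Theorem 3.1(i) gives $\sigma_i(W)\le2/3+1/24<1$ for $i>\operatorname{rank}(M)$. The rank bound follows. □

**Remark 4.1.** Along the exact run, adding the constraint $\operatorname{rank}(X)\le r$ to a sub-problem changes neither its value nor its solution set. This justifies restricting the sub-problems to low rank. It does not bound the ranks of the intermediate iterates of an inner solver, nor does it prove convergence of a truncated inner solver.

## 5 Conclusions and discussions

Under the sampling and noise conditions (3), the dual PPA started at zero never exceeds the rank of the unknown matrix, whatever its proximal parameters. The primal and primal-dual algorithms can have nearly full rank at their first step on instances satisfying the same conditions. The only probabilistic ingredient of substance is the adapted norm of Theorem 2.1. Its construction does not involve the algorithm, so it may be useful for other nonlinear iterations in matrix completion.

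Three questions remain. The first is whether $np\ge C\mu r\log^cn$ suffices for a fixed $M$; our use of an ellipsoid, of the Frobenius norm and of the number of scales each loses powers of $r$. The second is whether the rank bound extends to the rule for changing $\delta$ between iterations used in [13, Section 5.3]. The third is to find a first-order inner solver that preserves rank at most $r$ at every inner step.
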